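\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{asm}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\M}{\mathcal M_\theta}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\W}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}

\begin{document}

\title{A Least-Squares Proof of Adversarial Identification in Models with a Linear-in-Measures Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Botosaru, Loh, and Muris (2026) show that the identified set of a model with a linear-in-measures representation is the zero set of an adversarial discrepancy function.
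Existing proofs obtain a separating test function from a minimax theorem or the Hahn--Banach theorem, combined with $L^1$--$L^\infty$ duality.
We construct the test function directly.
It is the limit of the model's relative shortfall against the data, along a sequence that minimizes the mean squared shortfall.
Once densities are introduced, the construction takes one use of $(a+b)^2+(a-b)^2=2a^2+2b^2$ and one differentiation under the integral sign.
The proof works under the original assumptions.
The same construction shows that the discrepancy function is the total variation distance from the data to the model.

\smallskip
\noindent\textbf{Keywords:} identification; separation; total variation; least squares.\par
\noindent\textbf{JEL:} C12, C14, C61.

\section{Introduction}
\label{sec:intro}

\subsection{Motivation and approach}

We give an elementary proof of the main identification result of \citet[Theorem~1]{BLM2026}, henceforth BLM.
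At a parameter value $\theta$, their model generates a convex, dominated set $\M$ of distributions for the observed variables.
The value $\theta$ is compatible with the true distribution $\mu^*$ when $\M$ approximates $\mu^*$ arbitrarily well in total variation (TV).
The theorem says that this happens exactly when the \emph{adversarial discrepancy function} (ADF)
$$
T(\theta)=\sup_{0\le\phi\le1}\ \inf_{\mu\in\M}\bigl(\E_{\mu^*}[\phi]-\E_\mu[\phi]\bigr)
$$
is zero.
Compatibility immediately gives $T(\theta)=0$.
The work lies in the converse, which asks for a single test function $\phi$ that distinguishes $\mu^*$ from all of $\M$ at once.

Our approach is to measure each $\mu\in\M$ against the data.
Let $f$ be the likelihood ratio of $\mu$ to $\mu^*$, and call $(1-f)_+$ the \emph{shortfall} of $\mu$.
It is the fraction of the true probability at a point that $\mu$ fails to supply.
The mean of the shortfall under $\mu^*$ is the TV distance between the two measures.
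The shortfall also lies in $[0,1]$, so it is already a test function.
We minimize its mean square over the model.
The shortfalls converge along a minimizing sequence, and the first-order condition at their limit is the required separation inequality.

\subsection{Contributions}

Our first contribution is a proof of the theorem, in full generality, by integration and one-variable calculus alone.
BLM's proof splits into two cases and invokes $L^1$--$L^\infty$ duality, weak-* compactness of the unit ball of $L^\infty$, and the minimax theorem of \citet{Sion1958}.
The simplest earlier proof we know separates in $L^1$ by the Hahn--Banach theorem, represents the separating functional by $L^1$--$L^\infty$ duality, and rescales it.
That proof is brief because those two theorems supply the test function.
Here the whole existence argument is Lemma~\ref{lem:shortfall}, which is proved from scratch in two paragraphs.
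The only results we import are the Radon--Nikodym theorem and the monotone and dominated convergence theorems, on which the earlier proofs also rest.
No dual space, compactness argument, or rescaling appears, and it makes no difference whether $\mu^*$ is dominated by the model's reference measure.

Our second contribution is a proof, from the same lemma, that the ADF equals the TV distance from $\mu^*$ to $\M$.
BLM obtain this identity from the minimax theorem.
The identification theorem does not depend on it.

\subsection{Related literature}

\paragraph{Separation and testing.}
The results proved here are known, and only the proof is offered as new.
The separation statement behind BLM's theorem is a case of a theorem that \citet{Kraft1955} credits to Le~Cam and proves by Hahn--Banach separation.
\citet{BLM2024} use a separating hyperplane in an earlier version of the identification theorem, and BLM note that this route remains available.
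\citet{LRR2026} review the history and treat undominated hypotheses with a minimax theorem for finitely additive measures.
\citet{KK2026} treat a class of undominated hypotheses by restoring $L^1$--$L^\infty$ duality and applying Sion's theorem.

\paragraph{Minimum-distance arguments.}
The pattern of our proof, a minimizing sequence made Cauchy by the parallelogram identity and followed by a first-order condition, is the classical proof of the projection theorem in Hilbert space \citep{Riesz1934}.
The closest statistical work is on reverse information projections, where the same pattern with logarithmic loss produces a test statistic that is in general unbounded \citep{Li1999,LGH2024}.
\citet{LRR2025} extend that theory, also taking densities relative to the alternative, and obtain optimizers from a Koml\'os-type lemma.
\citet{CK2001} study optimal tests by minimizing an unsquared positive part, using nonsmooth convex analysis.
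Sums of squared positive parts are familiar from finite games \citep{BvN1950,Blackwell1956,HM2000}.
In mathematical finance, \citet{FL2000} minimize shortfall risk, and \citet{Rogers1994} replaces a separation theorem by a first-order condition.
What we add is the observation that the squared shortfall relative to $\mu^*$ keeps the entire argument within $[0,1]$-valued functions, even though the likelihood ratios need not be square integrable.

\subsection{Notation}

Write $a_+\equiv\max\{a,0\}$ and $a_+^2\equiv(a_+)^2$.
The probability measures on a measurable space $\mathcal S$ form the set $\mathcal P(\mathcal S)$, and $\E_\mu$ is expectation under $\mu$.
The TV distance is $\tv{\mu-\mu'}\equiv\sup_B|\mu(B)-\mu'(B)|$, with $B$ ranging over measurable sets.
An infimum over the empty set is $+\infty$.

\section{Model}
\label{sec:model}

We restate BLM's four assumptions.
The input $W=(X,U)$ takes values in $\W=\mathcal X\times\mathcal U$, and the observed output $Z=(Y,X)$ takes values in $\Z=\mathcal Y\times\mathcal X$.
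The last three assumptions are imposed at every $\theta$ in the parameter space $\Theta$.

\begin{asm}
\label{asm:measurable}
Each of $\mathcal X$, $\mathcal U$, and $\mathcal Y$ carries a $\sigma$-algebra, and products carry the product $\sigma$-algebra.
\end{asm}

\begin{asm}
\label{asm:moments}
The admissible set $\Gamma_\theta$ consists of those $\gamma\in\mathcal P(\W)$ under which given measurable functions $g_{1,j}(\cdot;\theta)$ and $g_{2,k}(\cdot;\theta)$ are integrable, with
$$
\E_\gamma[g_{1,j}(W;\theta)]=0\quad(j\in\mathcal J),
\qquad
\E_\gamma[g_{2,k}(W;\theta)]\le0\quad(k\in\mathcal K).
$$
The index sets $\mathcal J$ and $\mathcal K$ are arbitrary.
\end{asm}

\begin{asm}
\label{asm:kernel}
An input measure $\gamma$ generates the output measure
$$
(\mathcal L_\theta\gamma)(B)\equiv\int_\W K_\theta(B\mid w)\dd\gamma(w),
$$
where $K_\theta$ is a fixed probability kernel from $\W$ to $\Z$ under which the $\mathcal X$-marginal at $(x,u)$ is the point mass at $x$.
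\end{asm}

\begin{asm}
\label{asm:domination}
Some $\sigma$-finite measure $\lambda_\theta$ on $\Z$ dominates every member of $\M\equiv\{\mathcal L_\theta\gamma:\gamma\in\Gamma_\theta\}$.
\end{asm}

A mixture of two admissible input measures is admissible, and $\mathcal L_\theta$ sends it to the same mixture of their output measures.
Hence $\M$ is convex.
This is the only use we make of Assumptions~\ref{asm:moments} and~\ref{asm:kernel}.

\section{Identification}
\label{sec:identification}

Let $\mu^*\in\mathcal P(\Z)$ be the true distribution of the output, and let
$$
D(\theta)\equiv\inf_{\mu\in\M}\tv{\mu^*-\mu}.
$$
The identified set $\Theta_{\mathrm I}$ collects the $\theta$ for which $\mu^*$ lies in the TV closure of $\M$, that is, $\Theta_{\mathrm I}=\{\theta\in\Theta:D(\theta)=0\}$.
With $\Phi$ the set of measurable functions from $\Z$ to $[0,1]$, the ADF is
$$
T(\theta)\equiv\sup_{\phi\in\Phi}\ \inf_{\gamma\in\Gamma_\theta}\bigl(\E_{\mu^*}[\phi]-\E_{\mathcal L_\theta\gamma}[\phi]\bigr)
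=\sup_{\phi\in\Phi}\ \inf_{\mu\in\M}\bigl(\E_{\mu^*}[\phi]-\E_\mu[\phi]\bigr).
$$

\begin{thm}[BLM, Theorem~1]
\label{thm:main}
If Assumptions~\ref{asm:measurable}--\ref{asm:domination} hold, then for every $\mu^*\in\mathcal P(\Z)$,
$$
\Theta_{\mathrm I}=\{\theta\in\Theta:T(\theta)=0\}.
$$
\end{thm}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

The proof shows that $D(\theta)^2\le T(\theta)\le D(\theta)$, with the lower bound delivered by the limiting shortfall.
To remove the square, we give the model a budget $c<D(\theta)$ of extra mass to place wherever it likes, and repeat the construction.

\begin{prop}
\label{prop:distance}
Under the same assumptions, $T(\theta)=D(\theta)$ for every $\theta\in\Theta$.
\end{prop}
\begin{proof}
Given in Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Discussion}

\begin{remark}[Choice of loss]
Both features of the loss $(1-f)_+^2$ are needed.
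The TV loss $(1-f)_+$ has a kink at $f=1$, so its first-order condition leaves the test function undetermined where model and data agree.
Resolving those ties for all of $\M$ at once is again a separation problem.
The two-sided loss $(1-f)^2$ is smooth, but its mean may be infinite and its residual $1-f$ may be unbounded.
The squared shortfall is both differentiable and bounded on $f\ge0$.
\end{remark}

\begin{remark}[No closest output measure is needed]
The proof takes a limit of shortfalls, and the measures behind them need not converge.
Example~1.2 of \citet{LRR2026} shows why this matters.
Let $\mu^*=\delta_0$ on the nonnegative integers, and take the convex hull of the measures $\mu_n=(\frac12-\frac1n)\delta_0+(\frac12+\frac1n)\delta_n$, $n\ge3$.
The distance to this set is $\frac12$, and no point of its TV closure attains it.
The shortfall of $\mu_n$ at $0$ is $\frac12+\frac1n$, which converges nonetheless.
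The resulting test function $\frac12\one\{z=0\}$ separates with gap $\frac14$.
\end{remark}

\begin{remark}[Role of domination]
Assumption~\ref{asm:domination} serves only to provide a measurable set $S$ with $\mu^*(S)=1$ such that $\mu(\cdot\cap S)\ll\mu^*$ for all $\mu\in\M$.
This is the support property of \citet{LMS2022}.
Given any such $S$, let $f$ be a density of $\mu(\cdot\cap S)$ with respect to $\mu^*$.
For every $\phi\in\Phi$,
$$
\E_{\mu^*}[\phi]-\E_\mu[\phi]\le\E_{\mu^*}[\phi(1-f)]\le\E_{\mu^*}[(1-f)_+].
$$
The first inequality is an equality when $\phi$ vanishes off $S$, and both are equalities for the indicator of $S\cap\{f<1\}$.
This gives $T(\theta)\le D(\theta)$ and the identities~\eqref{eq:translate} below, which is all that the proofs need from domination.
In particular, when singletons are measurable, both results hold for every discrete $\mu^*$ without Assumption~\ref{asm:domination}: take $S$ to be the set of points with positive probability.
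\end{remark}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{lemma}[Least-squares shortfall]
\label{lem:shortfall}
Let $S$ be a probability space with expectation $\E$, and let $\F$ be a nonempty convex set of integrable functions from $S$ to $[0,\infty)$.
Put $v\equiv\inf_{f\in\F}\E[(1-f)_+^2]$.
Then some measurable $\phi\colon S\to[0,1]$ satisfies
$$
\E[\phi(1-f)]\ge v\qquad\text{for all }f\in\F.
$$
\end{lemma}

\begin{proof}
Choose $f_n\in\F$ whose shortfalls $\phi_n\equiv(1-f_n)_+$ satisfy $\E[\phi_n^2]\le v+4^{-n}$.
For $f\in\F$ and $t\in[0,1]$, the mixture $(1-t)f_n+tf$ lies in $\F$.
Since $1-f_n\le\phi_n$, it follows that
\begin{equation}
\label{eq:mixture}
v\le\E\bigl[\bigl((1-t)\phi_n+t(1-f)\bigr)_+^2\bigr].
\end{equation}
Taking $f=f_{n+1}$ and $t=\frac12$ gives $4v\le\E[(\phi_n+\phi_{n+1})^2]$, so
$$
\E[(\phi_n-\phi_{n+1})^2]
=2\E[\phi_n^2]+2\E[\phi_{n+1}^2]-\E[(\phi_n+\phi_{n+1})^2]
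\le4^{1-n}.
$$
Therefore $\E\bigl[\sum_n|\phi_n-\phi_{n+1}|\bigr]\le\sum_n2^{1-n}<\infty$, and $\phi_n$ converges almost surely to $\phi\equiv\liminf_n\phi_n$, which takes values in $[0,1]$.

Fix $f\in\F$.
Both $\phi_n^2$ and the integrand in~\eqref{eq:mixture} lie in $[0,1]$, so dominated convergence gives $\E[\phi^2]=v$ and
$$
G(t)\equiv\E\bigl[\bigl(\phi+t(1-f-\phi)\bigr)_+^2\bigr]\ge v=G(0)\qquad\text{for all }t\in[0,1].
$$
The function $a\mapsto a_+^2$ has derivative $2a_+$, and its argument here is at most $1$.
The $t$-derivative of the integrand is thus bounded in absolute value by the integrable function $2(1+f)$.
Differentiating under the expectation at $t=0$, from the right, yields
$$
0\le G'(0)=2\E[\phi(1-f-\phi)]=2\bigl(\E[\phi(1-f)]-v\bigr).\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\M$ is empty, then $T(\theta)=D(\theta)=+\infty$, so suppose it is not.
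The $\sigma$-finite measure $\rho\equiv\lambda_\theta+\mu^*$ dominates $\mu^*$ and every $\mu\in\M$.
By the Radon--Nikodym theorem, they have $\rho$-densities $p$ and $q$ with values in $[0,\infty)$.
For every $\phi\in\Phi$,
$$
\E_{\mu^*}[\phi]-\E_\mu[\phi]=\int\phi\,(p-q)\dd\rho\le\int(p-q)_+\dd\rho=\tv{\mu^*-\mu}.
$$
The last equality holds because the indicator of $\{p>q\}$ attains the bound, and complementing $B$ reverses the sign of $\mu^*(B)-\mu(B)$.
Hence $T(\theta)\le D(\theta)$.

Now regard $S\equiv\{p>0\}$ as a probability space under $\mu^*$, with expectation $\E$.
Let $\F$ consist of the functions $f=q/p$ on $S$, where $q$ ranges over the densities of members of $\M$.
This set is convex because $\M$ is, and $\E[f]=\mu(S)\le1$.
We have $p-q=(1-f)p$ on $S$ and $(p-q)_+=0$ off $S$.
So, for every $\phi\in\Phi$ that vanishes off $S$,
\begin{equation}
\label{eq:translate}
\E_{\mu^*}[\phi]-\E_\mu[\phi]=\E[\phi(1-f)],
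\qquad
\tv{\mu^*-\mu}=\E[(1-f)_+].
\end{equation}
Extend the function $\phi$ of Lemma~\ref{lem:shortfall} by zero off $S$.
Then~\eqref{eq:translate} and the Cauchy--Schwarz inequality give
$$
T(\theta)\ge\inf_{f\in\F}\E[\phi(1-f)]\ge\inf_{f\in\F}\E[(1-f)_+^2]\ge D(\theta)^2.
$$
Thus $T(\theta)=0$ if and only if $D(\theta)=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distance}]
We may assume that $\M$ is nonempty and $D(\theta)>0$, and it suffices to show that $T(\theta)\ge c$ for each $c\in(0,D(\theta))$.
Keep $S$ and $\F$ from the preceding proof.
Consider the convex set of functions $f+h$, where $f\in\F$ and $h\colon S\to[0,\infty)$ is measurable with $\E[h]\le c$.
By~\eqref{eq:translate},
$$
\E[(1-f-h)_+]\ge\E[(1-f)_+]-\E[h]\ge D(\theta)-c>0.
$$
Lemma~\ref{lem:shortfall}, applied to this set, gives a $[0,1]$-valued $\phi$ such that, for all such $f$ and $h$,
$$
\E[\phi(1-f)]\ge\E[\phi h]+(D(\theta)-c)^2.
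$$
The choice $h=0$ shows that $m\equiv\operatorname{ess\,sup}\phi$ is positive.
For $0<a<m$, the choice $h=c\,\one\{\phi>a\}/\mu^*(\phi>a)$ has $\E[\phi h]\ge ca$.
Letting $a\uparrow m$ gives $\E[\phi(1-f)]\ge cm$ for all $f\in\F$.
The function $\min\{\phi/m,1\}$, extended by zero off $S$, belongs to $\Phi$ and equals $\phi/m$ almost surely.
By~\eqref{eq:translate}, it yields $T(\theta)\ge c$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blackwell(1956)]{Blackwell1956}
Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6, 1--8.

\bibitem[Botosaru et~al.(2024)]{BLM2024}
Botosaru, I., Loh, I., \& Muris, C. (2024). An adversarial approach to identification. arXiv:2411.04239.

\bibitem[Botosaru et~al.(2026)]{BLM2026}
Botosaru, I., Loh, I., \& Muris, C. (2026). An adversarial approach to identification, computation, and inference in models with a linear-in-measures representation. arXiv:2609.32076, version dated September 25, 2026.

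\bibitem[Brown and von Neumann(1950)]{BvN1950}
Brown, G. W., \& von Neumann, J. (1950). Solutions of games by differential equations. In \emph{Contributions to the Theory of Games} (Annals of Mathematics Studies 24, pp.~73--79). Princeton University Press.

\bibitem[Cvitani\'c and Karatzas(2001)]{CK2001}
Cvitani\'c, J., \& Karatzas, I. (2001). Generalized Neyman--Pearson lemma via convex duality. \emph{Bernoulli}, 7, 79--97.

\bibitem[F\"ollmer and Leukert(2000)]{FL2000}
F\"ollmer, H., \& Leukert, P. (2000). Efficient hedging: Cost versus shortfall risk. \emph{Finance and Stochastics}, 4, 117--146.

\bibitem[Hart and Mas-Colell(2000)]{HM2000}
Hart, S., \& Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68, 1127--1150.

\bibitem[Klein and K\"ostenberger(2026)]{KK2026}
Klein, I., \& K\"ostenberger, G. (2026). Can the $L^1$--$L^\infty$ duality be restored for non-dominated families of probability measures? arXiv:2605.04912.

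\bibitem[Kraft(1955)]{Kraft1955}
Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{University of California Publications in Statistics}, 2, 125--142.

\bibitem[Lardy et~al.(2024)]{LGH2024}
Lardy, T., Gr\"unwald, P., \& Harremo\"es, P. (2024). Reverse information projections and optimal e-statistics. arXiv:2306.16646.

\bibitem[Larsson et~al.(2025)]{LRR2025}
Larsson, M., Ramdas, A., \& Ruf, J. (2025). The numeraire e-variable and reverse information projection. arXiv:2402.18810.

\bibitem[Larsson et~al.(2026)]{LRR2026}
Larsson, M., Ramdas, A., \& Ruf, J. (2026). A complete characterization of testable hypotheses. arXiv:2601.05217.

\bibitem[Li(1999)]{Li1999}
Li, J. Q. (1999). \emph{Estimation of mixture models}. Ph.D. thesis, Yale University.

\bibitem[Liebrich et~al.(2022)]{LMS2022}
Liebrich, F.-B., Maggis, M., \& Svindland, G. (2022). Model uncertainty: A reverse approach. \emph{SIAM Journal on Financial Mathematics}, 13, 1230--1269.

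\bibitem[Riesz(1934)]{Riesz1934}
Riesz, F. (1934). Zur Theorie des Hilbertschen Raumes. \emph{Acta Scientiarum Mathematicarum (Szeged)}, 7, 34--38.

\bibitem[Rogers(1994)]{Rogers1994}
Rogers, L. C. G. (1994). Equivalent martingale measures and no-arbitrage. \emph{Stochastics and Stochastics Reports}, 51, 41--49.

\bibitem[Sion(1958)]{Sion1958}
Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8, 171--176.

\end{thebibliography}

\end{document}
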